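# PLRD Without Partial Linearity: Sharp Window Conditions and Uniform Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially linear regression discontinuity (PLRD) confidence interval of Ghosh, Imbens and Wager is known to be pointwise valid when the treatment effect is linear in the running variable and the window $\ell$ satisfies $n^{-1/7}\ll\ell\ll n^{-1/12}$. We prove that the same interval is valid without the linearity assumption, and with only one-sided cubic expansions at the cutoff. It is valid at all levels, with length of order $n^{-3/7}$, if and only if $n^{-1/7}\ll\ell\ll1$. We also give a finite-sample guarantee that accounts for the specification test built into the method. On classes of smoothness $3+\beta$, this yields a sharp threshold $\ell\asymp n^{-1/(7+7\beta)}$ for uniform coverage, and intervals of optimal length where the third derivative vanishes. None of the results needs sample splitting.

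## 1 Introduction

Applied work with regression discontinuity designs relies on software that produces a confidence interval without asking the user for a smoothness bound. One such method is PLRD, proposed by Ghosh, Imbens and Wager (2025, henceforth GIW), which performs well in their calibrated simulations. It keeps the data within a window $\ell$ of the cutoff, tests whether the two sides share a curvature, and estimates a bound on the third derivative. It then reports a bias-aware interval around a minimax linear estimator.

Theorem 1 of GIW gives pointwise asymptotic coverage when the treatment effect is linear in the running variable. This leaves three questions. Does the interval still cover when the effect is not linear, so that the test has to choose the model? Which windows may be used? Is coverage uniform over a nonparametric class? GIW explicitly leave the last question open.

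This paper answers all three for the unmodified algorithm.

| | GIW, Theorem 1 | This paper |
|---|---|---|
| Treatment effect | linear | no shape restriction |
| Smoothness | three continuous derivatives | one-sided expansions at the cutoff |
| Window | $n^{-1/7}\ll\ell\ll n^{-1/12}$, sufficient | $n^{-1/7}\ll\ell\ll1$, necessary and sufficient |
| Coverage | pointwise | also uniform, with a sharp threshold |
| Sample splitting | required | optional |

The test is usually harmless because it uses the whole window, whereas the weights concentrate on a much shorter interval. The test is therefore nearly independent of the estimator, and it has enough data to see any curvature jump that matters. It can be misled only when higher-order terms mask the jump, and we determine when that happens.

Two qualifications apply. The constants in the finite-sample guarantee come from compactness arguments and are not explicit. Our counterexamples, including one for the default choice of using all the data, are constructed to be hard and do not describe performance on typical datasets.

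## 2 Guarantees for the PLRD Estimator

We observe $n$ i.i.d. pairs $(X_i,Y_i)$. The cutoff is $0$, and treatment is $W_i=w(X_i)$ with $w(x)=\mathbf 1\{x\ge0\}$. Let $\mu_w(x)=\mathbb E[Y_i(w)\mid X_i=x]$. The target is $\tau=\mu_1(0)-\mu_0(0)$. Write $m(x)=\mu_{w(x)}(x)$, $e_i=Y_i-m(X_i)$ and $\sigma_i^2=\mathbb E[e_i^2\mid X_i]$.

**Assumption 1.** For some $A<\infty$ and $q>2$, on a neighborhood of $0$, $X_i$ has a density between $1/A$ and $A$, $\mathbb E[e_i^2\mid X_i=x]\ge1/A$, and $\mathbb E[|e_i|^q\mid X_i=x]\le A$.

**Assumption 2.** There is a piecewise cubic $p(x)=\sum_{j=0}^3a_{w(x),j}\,x^j/j!$ with $a_{1,0}-a_{0,0}=\tau$ and $m(x)=p(x)+o(|x|^3)$ as $x\to0$.

The hypotheses of GIW, who work with a continuous positive density, imply both assumptions. Assumption 2 does not link the two sides, and it does not require continuity away from the cutoff.

Let $\mathcal V_U$ be the space of functions that are cubic on each side of $0$. Let $\mathcal V_R$ be the subspace in which the two sides share their quadratic and cubic coefficients.

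**Algorithm 1 (PLRD, from GIW).** The tuning parameters are a window $\ell$, a floor $\varepsilon\ge0$ and a test level $\alpha'\in(0,1)$, all nonrandom.

1. Keep the $n_\ell$ observations with $|X_i|\le\ell$.
2. Run the level-$\alpha'$ $F$-test of $\mathcal V_R$ against $\mathcal V_U$. If it rejects, set $\mathcal V=\mathcal V_U$ (branch U). Otherwise set $\mathcal V=\mathcal V_R$ (branch R).
3. Split the data at random into $\mathsf k=2$ folds whose sizes differ by at most one. In each fold regress $Y$ on $(1,W,X,WX)$, with residuals $r_i$.
4. For fold $k$, compute two quantities from the other fold. The first is the residual mean square $\hat\sigma_k^2$. The second, $\hat B_k$, is the largest of $\varepsilon$ and the absolute third derivatives of the least-squares fit in $\mathcal V$.
5. Choose weights on fold $k$ to minimize $\hat\sigma_k^2\sum\gamma_i^2+\hat b_k(\gamma)^2$, where $\hat b_k(\gamma)=\hat B_k\sup_\rho\sum\gamma_i\rho(X_i)$. The supremum is over $\rho$ with $\rho(0)=\rho'(0)=\rho''(0)=0$ and $1$-Lipschitz $\rho''$. The weights must satisfy $\sum\gamma_iv(X_i)=v(0+)-v(0-)$ for every piecewise quadratic $v\in\mathcal V$.
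6. Let $\hat\gamma_i$ be these weights divided by $\mathsf k$, and let $\hat b$ be the average of the $\hat b_k$. Put $\hat\tau=\sum\hat\gamma_iY_i$ and $\hat s^2=\sum\hat\gamma_i^2r_i^2$. Report $\mathcal I_\alpha=\hat\tau\pm\mathrm{cv}_\alpha(\hat b,\hat s)$, where $\mathrm{cv}_\alpha(b,s)$ is the $1-\alpha$ quantile of $|b+sZ|$ for $Z\sim\mathcal N(0,1)$.

If a step is undefined, set $\mathcal I_\alpha=\mathbb R$. All our results also hold without splitting, that is, with $\mathsf k=1$ and Step 4 run on the same data. This settles a question in footnote 7 of GIW.

**Theorem 1.** *Fix $\varepsilon>0$, $\alpha'$ and a sequence $\ell=\ell_n$. Consider the property*
$$\liminf_{n\to\infty}\mathbb P[\tau\in\mathcal I_\alpha]\ge1-\alpha\quad\text{and}\quad|\mathcal I_\alpha|=O_p(n^{-3/7})\qquad\text{for all }\alpha\in(0,1).\tag{1}$$
*The following are equivalent.*

*(a) $\ell\to0$ and $n^{1/7}\ell\to\infty$.*

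*(b) Property (1) holds for every distribution satisfying Assumptions 1 and 2.*

*(c) Property (1) holds whenever $X_i$ is uniform on an interval centered at $0$, the noise is independent Gaussian, and $\mu_0=\mu_1\in C^\infty$.*

*Under (a), the coverage inequality in (b) is strict.*

The model of GIW lies between those of (b) and (c). So (a) is also the exact range of windows for their model.

### 2.1 Uniform coverage

For a given $n$, let $p\in\mathcal V_U$ have coefficients $a_{w,j}$ and jump $\tau$, and let $\omega$ satisfy $|m(x)-p(x)|\le\omega|x|^3$ on $[-\ell,\ell]$. Define
$$B=\max\{|a_{0,3}|,|a_{1,3}|,\varepsilon\},\qquad h=(nB^2)^{-1/7},\qquad\Delta=|a_{1,2}-a_{0,2}|.\tag{2}$$
Thus $h$ is the effective bandwidth and $\Delta$ is the curvature jump. Let $\zeta$ be the sup-norm distance, on the window, from $m$ to the functions that are linear on each side.

**Theorem 2.** *Fix $A$, $q$, $\alpha'$ and $\alpha\le1/2$. There are $\eta>0$ and $C<\infty$, depending only on these, with the following property. Suppose the bounds of Assumption 1 hold on $[-\ell,\ell]$, $\zeta\le A$ and $0<B\le\log n$. Suppose also that $n\ge1/\eta$, $h\le\eta\ell$, $\omega\le\eta B$, and*
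$$\Delta\le\eta Bh\quad\text{or}\quad\Delta\ge\omega\ell/\eta.\tag{3}$$
*Then*
$$\mathbb P\big[\tau\in\mathcal I_\alpha\ \text{ and }\ |\mathcal I_\alpha|\le CB^{1/7}n^{-3/7}\big]\ge1-\alpha.$$

Condition (3) says that the jump is either too small to matter or too large to be masked. It holds under partial linearity, and it holds for every $\Delta$ once $\omega\ell\le\eta^2Bh$.

The range excluded by (3) is a real blind spot. For $j=2,3$, fix a smooth $\psi_j$ that is supported in $[-1,1]$, equals $y^j/j!$ near $0$, and is orthogonal to all cubics on $[0,1]$ and on $[-1,0]$. To construct it, cut off $y^j/j!$ and subtract on each side a suitable cubic times a nonnegative bump supported away from $0$.

**Theorem 3.** *Let $X_i$ be uniform on $[-\ell_0,\ell_0]$, with independent standard normal noise. Fix $\varepsilon>0$ and $\alpha\in(0,1)$.*

*(a) Let $\ell\le\ell_0$, $n^{1/7}\ell\to\infty$, $n^{1/7}\Delta\to\infty$ and $\Delta\ell^2\to0$. Take $\mu_0=0$ and $\mu_1(x)=\Delta\ell^2\psi_2(x/\ell)$, so that $B=\varepsilon$ and $\omega\asymp\Delta/\ell$. Then $\limsup\mathbb P[\tau\in\mathcal I_\alpha]\le\alpha'$.*

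*(b) Let $\ell=\ell_0$, the default in GIW. For every $\alpha''>\alpha'$ there is a fixed smooth $\mu_0=\mu_1$ with $\limsup\mathbb P[\tau\in\mathcal I_\alpha]\le\alpha''$.*

For $0<\beta\le1$ and $M>0$, let $\mathcal P_\beta$ be the class of distributions for which, on $[-1,1]$, the bounds of Assumption 1 hold and
$$|m(x)-p(x)|\le M|x|^{3+\beta},\qquad|a_{w,2}|,|a_{w,3}|\le M.$$
We take $A$ large enough to admit uniform $X_i$ with standard normal noise.

**Corollary 4.** *Let $\alpha<1/2$.*

*(a) Fix $\varepsilon>0$, and let $\ell\to0$ and $n^{1/7}\ell\to\infty$. If $\ell\ll n^{-1/(7+7\beta)}$, then $\inf_{\mathcal P_\beta}\mathbb P[\tau\in\mathcal I_\alpha]\ge1-\alpha$ for all large $n$. If $\ell\gg n^{-1/(7+7\beta)}$, the limit superior of this infimum is at most $\alpha'$. On the subclass with $\Delta=0$, the first conclusion needs no further condition on $\ell$.*

*(b) Take $\ell=n^{-1/(7+2\beta)}$ and $\varepsilon=\Lambda\ell^\beta$ for a large enough constant $\Lambda$. For all large $n$ and all distributions in $\mathcal P_\beta$, with probability at least $1-\alpha$ the interval covers $\tau$ and*
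$$|\mathcal I_\alpha|\le C\max\Big\{\max_w|a_{w,3}|^{1/7}n^{-3/7},\ n^{-(3+\beta)/(7+2\beta)}\Big\}.$$
*No interval that is valid over $\mathcal P_\beta$ satisfies such a bound at $m=0$ with a faster rate.*

Part (b) answers, for known $\beta$, the question in footnote 10 of GIW of how to gain from a vanishing third derivative. Part (a) gives guidance that requires no knowledge of $\beta$ or $M$: the window $\ell=n^{-1/7}\log n$ is eventually valid uniformly over each $\mathcal P_\beta$. When $\beta<5/7$, some windows allowed by GIW are not.

### 2.2 Discrete running variables

The proof of Theorem 2 uses the density only through the bounds $|J|/A\le\mathbb P[X_i\in J]\le A|J|$ for subintervals $J$ of the window with $|J|\ge n^{-1/3}$. The theorem therefore also covers running variables recorded on a sufficiently fine grid. It does not cover a fixed grid.

## 3 Relationship to Existing Results

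The closest work is GIW, to whom the procedure is due. It builds on minimax linear inference (Donoho, 1994; Armstrong and Kolesár, 2018; Imbens and Wager, 2019), where the smoothness bound is supplied by the user. Imbens and Wager assume that no single weight dominates. GIW verify this through empirical process bounds for a dual problem, which is where their condition $\ell\ll n^{-1/12}$ enters. They do not analyze the effect of the test.

For local polynomial estimators, Calonico, Cattaneo and Titiunik (2014) prove pointwise validity after bias correction, and Kamat (2018) studies uniformity. Armstrong and Kolesár (2020, Appendix E) obtain uniform coverage with an estimated bound, on classes where a global polynomial controls local curvature. Some restriction of the class is unavoidable (Low, 1997; Armstrong and Kolesár, 2018). Ours is $\omega\le\eta B$, and our two-point arguments follow Low.

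Intervals reported after a model test usually fail to be uniformly valid (Leeb and Pötscher, 2005; Kabaila and Leeb, 2006). Theorems 2 and 3 locate the boundary of this phenomenon for PLRD. We pass from sequences to uniform statements in the standard way (Andrews, Cheng and Guggenberger, 2020).

Continuum analogues of the weight problem are known to have compactly supported solutions; see Berkovitz and Pollard (1967) and, for the second-order boundary kernel, Gao (2018). Our localization step adapts to empirical measures the energy method used for such results by Bernis (1984).

## 4 Formal Results

We first rescale Step 5. Fix a fold and a scale $h$, and put $N=nh$, $L=\ell/h$ and $x_i=|X_i|/h$. Let $\nu_w$ put mass $1/N$ at $x_i$ for each unit of the fold with $W_i=w$. Write the weights as $\gamma_i=(2W_i-1)g_{W_i}(x_i)/N$, and define
$$K_w(u)=\frac12\int(x-u)_+^2\,g_w\,d\nu_w,\qquad t(g)=\sum_w\int_0^L|K_w|,\qquad\|g\|^2=\sum_w\int g_w^2\,d\nu_w.$$
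We use the convention $K_w''(u)=\int_{[u,L]}g_w\,d\nu_w$.

By Taylor's formula, $\int g_w\rho\,d\nu_w=\int\rho'''K_w$ for the functions $\rho$ in Step 5. Hence $\hat b_k=\hat B_kh^3t(g)$, and Step 5 becomes
$$\text{minimize }\ \|g\|^2+\lambda\,t(g)^2\quad\text{subject to}\quad K_w''(0)=1,\ \ K_w'(0)=0,\ \ K_0(0)=K_1(0),\tag{4}$$
with $\lambda=\hat\lambda_k=nh^7\hat B_k^2/\hat\sigma_k^2$. Branch U adds the constraint $K_1(0)=0$. Since $\int K_w=\frac16\int x^3g_w\,d\nu_w$, feasible weights satisfy
$$\sum_i\gamma_ip(X_i)-\tau=(a_{1,2}-a_{0,2})\,h^2K_1(0)+h^3\sum_wa_{w,3}\int K_w.\tag{5}$$

Call a fold *$(D,\delta)$-regular* if $|J|/D\le\nu_w(J)\le D|J|$ for both $w$ and all intervals $J\subseteq[0,L]$ with $|J|\ge\delta$. The first result is deterministic.

**Proposition 5.** *For each $D$ there are positive constants $c,C,T,\delta_0,\kappa$ such that the following holds. If the fold is $(D,\delta)$-regular, $\delta\le\delta_0$, $L\ge T+2$ and $\lambda\in[1/D,D]$, then the solution of (4) in either branch has these properties.*

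*(i) $\|g\|$ and $t(g)$ lie in $[c,C]$. Each $g_w$ extends to $[0,L]$ with $C$-Lipschitz second derivative, and $|g_w|,|g_w'|,|g_w''|\le C$ on $[0,T+1]$.*

*(ii) $\int_{[T,L]}g_w^2\,d\nu_w+\int_T^L|K_w|\le C\delta^7$.*

*(iii) $|\int K_w|\le(1-\kappa)\int|K_w|$.*

*(iv) Take a sequence of such problems in branch R, with $\delta\to0$ and with both $\nu_w$ converging weakly on $[0,T+1]$ to the same multiple of Lebesgue measure. Then $\limsup K_1(0)<0$ and $\limsup\sum_w\int K_w<0$.*

Call a sequence of distributions, windows and numbers $B\in(0,\log n]$ *admissible* if the bounds of Assumption 1 hold on the window with fixed $A$ and $q$, if $\zeta\le A$, and if $h=(nB^2)^{-1/7}=o(\ell)$. Then $Bh^3=N^{-1/2}$. With $\delta=8n^{-1/3}/h$, we have
$$N\to\infty,\qquad L\to\infty,\qquad n\delta^7\to0,\qquad\delta L\to0.\tag{6}$$
Indeed $h\ge(n\log^2n)^{-1/7}$, and the lower bound on the density forces $\ell\le A$.

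A *design* consists of the running variables and the split. It is *regular* if every fold is $(D,\delta)$-regular, where $D$ is a large constant depending only on $A$ and $q$. By Lemma 9, this has probability tending to one. The next two results concern an admissible sequence, and hold conditionally on any sequence of regular designs.

**Proposition 6.** *Run Steps 3–6 in a fixed branch, whatever the outcome of the test, and suppose $\hat B_k/B\to_p1$ for each $k$. There are nonrandom $\bar\lambda_k\in[2/D,D/2]$ with the following properties. Bars denote quantities computed from $\bar\lambda_k$ and $B$, and $s^2=\sum\bar\gamma_i^2\sigma_i^2$.*

*(i) In each fold, $\hat\lambda_k-\bar\lambda_k$, $\int|\hat g_w-\bar g_w|(1+x^3)\,d\nu_w$ and $\int_{[T,L]}|\hat g_w|(1+x^3)\,d\nu_w$ are $o_p(1)$.*

*(ii) $\sqrt N s$ and $\sqrt N\,\bar b$ lie in $[c,C]$, $\hat b=\bar b+o_p(s)$, and $1-o_p(1)\le\hat s^2/s^2\le1+C\zeta^2+o_p(1)$. Here $c$ and $C$ depend only on $A$ and $q$.*

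*(iii) $Z_n=\sum\hat\gamma_ie_i/s$ is asymptotically standard normal and asymptotically independent of the outcome of the test.*

**Proposition 7.** *Every subsequence has a further subsequence along which either the test rejects with probability tending to one, or*
$$\Delta/\ell+|a_{1,3}-a_{0,3}|=O\big(\omega+(n\ell^7)^{-1/2}\big).\tag{7}$$

## 5 Extensions

We treat the exact solution of Step 5, whereas software solves a discretized version. Bounding the discretization error and making $\eta$ explicit would both be useful. Fuzzy designs, covariates and clustered samples are not covered here.

## References

Andrews, D. W. K., X. Cheng, and P. Guggenberger (2020). Generic results for establishing the asymptotic size of confidence sets and tests. *Journal of Econometrics* 218.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

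Armstrong, T. B. and M. Kolesár (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11.

Berkovitz, L. D. and H. Pollard (1967). A non-classical variational problem arising from an optimal filter problem. *Archive for Rational Mechanics and Analysis* 26.

Bernis, F. (1984). Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. *Communications in Partial Differential Equations* 9.

Calonico, S., M. D. Cattaneo, and R. Titiunik (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. *Econometrica* 82.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Gao, W. Y. (2018). Minimax linear estimation at a boundary point. *Journal of Multivariate Analysis* 165.

Ghosh, A., G. Imbens, and S. Wager (2025). PLRD: Partially linear regression discontinuity inference. arXiv:2503.09907, version of August 2026.

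Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101.

Kabaila, P. and H. Leeb (2006). On the large-sample minimal coverage probability of confidence intervals after model selection. *Journal of the American Statistical Association* 101.

Kamat, V. (2018). On nonparametric inference in the regression discontinuity design. *Econometric Theory* 34.

Leeb, H. and B. M. Pötscher (2005). Model selection and inference: Facts and fiction. *Econometric Theory* 21.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

## A Proofs of the Main Results

The constants $c$ and $C$ may change from line to line.

### A.1 Proof of Theorem 2 and of sufficiency in Theorem 1

Take an admissible sequence with $B$ as in (2). Suppose that $\omega=o(B)$, that (3) holds with $\eta=\eta_n\to0$, and that either $\alpha\le1/2$ or $\zeta\to0$. We show that
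$$\liminf\mathbb P\big[\tau\in\mathcal I_\alpha,\ |\mathcal I_\alpha|\le CBh^3\big]\ge1-\alpha+\varsigma,\tag{8}$$
where $C$ and $\varsigma>0$ depend only on $A$, $q$ and $\alpha$.

This suffices, because $Bh^3=B^{1/7}n^{-3/7}$. If Theorem 2 failed with this $C$ for every $\eta=1/j$, the counterexamples would form a sequence violating (8). Under (a) of Theorem 1, $B$ and $\Delta$ are fixed while $\omega$, $\zeta$ and $h/\ell$ tend to zero. So (8) applies and gives (b) with strict inequality.

It is enough to prove (8) conditionally on an arbitrary sequence of regular designs, and we may pass to subsequences.

*The pilot estimates.* We have $(n\ell^7)^{-1/2}=B(h/\ell)^{7/2}=o(B)$. By Lemma 10(i), the fitted third derivatives in branch U equal $a_{w,3}+O(\omega)+O_p((n\ell^7)^{-1/2})$. Hence $\hat B_k/B\to_p1$ in that branch.

If the test rejects with probability tending to one, branch R can be ignored. Otherwise we may assume (7). Then $m$ is within $o(B\ell^3)$ of an element of $\mathcal V_R$ with third derivative $a_{0,3}$, and $a_{1,3}-a_{0,3}=o(B)$. So $\hat B_k/B\to_p1$ in branch R too. Moreover, (7) gives
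$$\Delta=O\big(\omega\ell+Bh\,(h/\ell)^{5/2}\big).$$
Under the second alternative in (3), the term $\omega\ell$ can be absorbed on the left. Under either alternative, therefore, $\Delta=o(Bh)$.

*The bias.* Consider a branch that is not ignored, and apply (5) in each fold. Propositions 5(i) and 6(i) give $\int|\hat g_w|(1+x^3)\,d\nu_w=O_p(1)$. So the remainder $m-p$ contributes $O_p(\omega h^3)=o_p(s)$.

The first term of (5) is zero in branch U and $O_p(\Delta h^2)=o_p(s)$ in branch R. In the second term we may replace $\hat g$ by $\bar g$ at a cost of $o_p(s)$. Proposition 5(iii) then gives
$$(\hat\tau-\tau)/s=Z_n+b_n+o_p(1),\qquad|b_n|\le(1-\kappa)\,\bar b/s,$$
with $b_n$ nonrandom.

*Coverage.* Pass to a subsequence along which $b_n$ converges, $\bar b/s\to\varrho\in[c,C]$, and the probability of choosing this branch tends to some $\pi$.

The function $\mathrm{cv}_\alpha$ is continuous and homogeneous of degree one. For $\alpha\le1/2$ it is at least $b$, and hence is nondecreasing in its second argument. In both of our cases, Proposition 6(ii) thus yields
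$$\mathrm{cv}_\alpha(\varrho,1)-o_p(1)\le\mathrm{cv}_\alpha(\hat b,\hat s)/s\le C+o_p(1).$$
By Proposition 6(iii), the probability that this branch is chosen and the event in (8) occurs is asymptotically at least
$$\pi\cdot\min_{\varrho\in[c,C]}\mathbb P\big[|Z+(1-\kappa)\varrho|\le\mathrm{cv}_\alpha(\varrho,1)\big].$$
The minimum exceeds $1-\alpha$, since $\mathbb P[|Z+b|\le x]$ is strictly decreasing in $|b|$. Summing over branches proves (8). ∎

### A.2 Proof of Theorem 3

For (b), take $\mu_0(x)=\mu_1(x)=M\ell_1^3\psi_3(x/\ell_1)$. We will choose $M$ large, and then $\ell_1\le\ell_0$ small enough that, in particular, $\sup|m|\le1$.

In both parts, $m$ is orthogonal to $\mathcal V_U$ under the uniform law on the window. Let $v=\limsup_n\sup_xm(x)^2$, which is zero in (a).

*The test.* Given $n_\ell$, the retained observations are i.i.d. with $X_i/\ell$ uniform, and the same holds within each fold. Take an orthonormal basis of $\mathcal V_U$ in the variable $x/\ell$ that extends one of $\mathcal V_R$. Its sample Gram matrix tends to the identity. The products of the basis functions with $Y_i$ have mean zero, bounded fourth moments, and covariance at most $(1+v+o(1))I$.

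The denominator of the statistic $F$ is at least $1-o_p(1)$ by Lemma 10(ii). By the central limit theorem, $2F$ is asymptotically stochastically dominated by $(1+v)\chi_2^2$. Its critical value tends to $-2\log\alpha'$, so
$$\limsup\mathbb P[\text{reject}]\le(\alpha')^{1/(1+v)}.$$

The same facts show that the fitted third derivatives are $O_p((n\ell^7)^{-1/2})=o_p(1)$. Hence $\hat B_k=\varepsilon$ with probability tending to one.

*Branch R.* Apply Proposition 6 with $\hat B_k$ and $B$ both set to $\varepsilon$, so that $h\asymp n^{-1/7}$. The half-length is at most $Ch^3+o_p(h^3)$, and $s\le Ch^3$, with $C$ independent of $M$.

Both $\nu_w$ converge weakly in probability to $dx/(2\ell_0\mathsf k)$. By Proposition 5(iv), there is $c>0$ such that $K_1(0)\le-c$ and $\sum_w\int K_w\le-c$ for all $\lambda\in[1/D,D]$, provided $\delta$ is small and both $\nu_w$ are near this limit. Otherwise a diagonal sequence would contradict (iv). These bounds therefore hold in every fold with probability tending to one.

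In (a), identity (5) shows that the bias is at most $-c\Delta h^2+O_p(\Delta h^3/\ell)$. Since $\Delta/h\to\infty$, the interval of branch R covers with probability tending to zero.

In (b), take $p(x)=Mx^3/6$. Then $m-p$ vanishes near $0$ and is $O(|x|^3)$, so by Proposition 6(i) it contributes $o_p(h^3)$. The bias is thus at most $-cMh^3+o_p(h^3)$. For large $M$, the limiting coverage of branch R is as small as we like. Finally, a small $\ell_1$ makes $v$ as small as we like.

Adding the rejection probability proves both parts. ∎

### A.3 Proof of necessity in Theorem 1

Clearly (b) implies (c). Suppose (a) fails. Then one of the three cases below holds along a subsequence.

We use an equivariance of the algorithm. Adding to $m$ a function that is linear on each side shifts $\mathcal I_\alpha$ by the jump of that function. Coverage is therefore unchanged.

*Case 1: $\ell\ge\ell_0>0$.* For $X_i$ uniform on $[-\ell_0,\ell_0]$ no data are discarded, and Theorem 3(b) contradicts (c).

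In the remaining cases, $X_i$ is uniform on $[-1,1]$ and the noise is $\mathcal N(0,\sigma^2)$. Let $\mathbb P_0$ be the law under $m=0$.

*Case 2: $n\ell^7\to0$.* Fix $M$, and compare $\mathbb P_0$ with the law under $m(x)=Mn^{-3/7}w(x)$. The Kullback–Leibler divergence for the retained data is $O(n^{1/7}\ell)\to0$.

Suppose (c) holds, and take $\alpha=1/4$. By equivariance, $\mathcal I_\alpha$ contains both $0$ and $Mn^{-3/7}$ with $\mathbb P_0$-probability at least $1/2-o(1)$. Since $M$ is arbitrary, this contradicts the length bound in (1).

*Case 3: $n\ell^7\to\xi\in(0,\infty)$.* We show that the interval is too short with positive probability. Use the scale $h=\ell$ in (4), so $L=1$ and $N=n\ell$. Under $\mathbb P_0$, consider branch R with $\hat B_k$ set to $\varepsilon$. Then $\lambda\to_p\xi\varepsilon^2/\sigma^2$.

Let $g^0$ be the feasible weights of minimum norm. They are the projection of any feasible $g$ on the span of the constraint functions. Since $\nu_w\to dx/(2\mathsf k)$, the polynomials $g_w^0$ converge in probability to $2\mathsf k(4-6x)$. They give a standard error of $(4+o_p(1))\sigma N^{-1/2}$.

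Optimality gives $t(g)\le t(g^0)$. By (10) below, $g-g^0$ equals $-\lambda t(g)$ times the residual of $\rho$ from this projection. So, with probability tending to one, $g_w-g_w^0$ and its derivative are bounded by $C\lambda$, where $C$ is absolute.

Fix $\sigma$ so large that $\sqrt N\hat s\le5\sigma$ with probability tending to one. Also $\sqrt N\,\hat b=O_p(1)$, and $\sqrt N\hat\tau=O_p(1)$ by the summation by parts in (13) below.

Given a regular design, the fitted third derivatives and the two contrasts in the numerator of $F$ form a centered Gaussian vector with bounded covariance. It lies in any fixed ball around $0$ with probability bounded away from zero. So, with probability bounded away from zero, the test accepts and every $\hat B_k$ equals $\varepsilon$.

Let $z=\Phi^{-1}(1-\alpha/2)$, and note that $\mathrm{cv}_\alpha(b,s)\le b+zs$. We conclude that there are $p_0>0$ and $C_1$, independent of $\alpha$, with
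$$\liminf\mathbb P_0\big[\sup\mathcal I_\alpha\le(C_1+5z)\,\sigma N^{-1/2}\big]\ge p_0.\tag{9}$$

Put $y=C_1+5z+1$, $\vartheta=y\sigma/(2\sqrt\xi)$, and
$$m_n(x)=\vartheta\Big(\ell^3\operatorname{sign}(x)-\tfrac{45}{16}\ell^2x+\tfrac{35}{16}x^3\Big).$$
Its jump is $(y+o(1))\sigma N^{-1/2}$, which the interval misses on the event in (9).

Since $\int_0^1(1-\frac{45}{16}x+\frac{35}{16}x^3)^2dx=\frac9{64}$, the log-likelihood ratio of the retained data converges under $\mathbb P_0$ to $\mathcal N(-d^2/2,d^2)$, with $d=3y/16$. By the Neyman–Pearson lemma, noncoverage under $m_n$ is asymptotically at least
$$\Phi\big(\Phi^{-1}(p_0)-d\big)=\Phi\big(-\tfrac{15}{16}z-C_2\big),$$
where $C_2$ does not depend on $\alpha$. For small $\alpha$, this exceeds $2\Phi(-z)=\alpha$. By equivariance, the same noncoverage occurs for the fixed function $\mu_0=\mu_1=\frac{35}{16}\vartheta x^3$. This contradicts (c). ∎

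### A.4 Proof of Corollary 4

On $\mathcal P_\beta$ we may take $\omega=M\ell^\beta$, and $\zeta\to0$ uniformly. Note that $h$ decreases in $B$, while $Bh=B^{5/7}n^{-1/7}$ increases in $B$.

(a) If $n^{1/7}\ell^{1+\beta}\to0$, then $h/\ell$, $\omega/B$ and $\omega\ell/(Bh)$ tend to zero uniformly, so Theorem 2 applies. When $\Delta=0$, the last ratio is not needed.

If $n^{1/7}\ell^{1+\beta}\to\infty$, apply Theorem 3(a) with $\ell_0=1$ and $\Delta=c\ell^{1+\beta}$. This distribution lies in $\mathcal P_\beta$ for small $c$, because $|\psi_2(y)-y^2/2|\le C|y|^{3+\beta}$.

(b) Here $h/\ell\le\Lambda^{-2/7}$, $\omega/B\le M/\Lambda$ and $\omega\ell/(Bh)\le M\Lambda^{-5/7}$. Theorem 2 applies for large $\Lambda$, and $\varepsilon^{1/7}n^{-3/7}=\Lambda^{1/7}\ell^{3+\beta}$.

For the lower bound, take uniform $X_i$ and standard normal noise. Compare $m=0$ with $m(x)=c\ell^{3+\beta}w(x)(1-x/\ell)_+^4$. For small $c$, both lie in $\mathcal P_\beta$. Their divergence is at most $Cc^2n\ell^{7+2\beta}=Cc^2$, so their total variation distance is below $1-2\alpha$ for small $c$.

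An interval that contains $0$ and is shorter than $c\ell^{3+\beta}$ misses the second jump. For a valid interval, this event has probability at most $\alpha$ under the second law, and hence below $1-\alpha$ under the first. ∎

### A.5 Proof of Proposition 5

*Optimality conditions.* The function $t$ is the support function of the compact convex set of pairs $\rho=(\rho_0,\rho_1)$ as in Step 5, evaluated at the design points. Its subgradients at $g$ are the maximizing pairs, for which $\rho_w'''K_w=|K_w|$ almost everywhere. With $\theta=\lambda t(g)$, the Lagrange conditions for (4) give quadratics $Q_w$ such that
$$g_w=Q_w-\theta\rho_w,\qquad|g_w'''|\le\theta,\qquad g_w'''K_w=-\theta|K_w|.\tag{10}$$
The first equation defines the extension of $g_w$. The pair $(Q_0,Q_1)$ lies in the span of the constraint functions, so in branch R we have $g_0''(0)+g_1''(0)=0$.

For any weights on one side, and any $G$ with Lipschitz second derivative, Taylor's formula at $u$ gives
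$$\int_{[u,L]}Gg\,d\nu=G(u)K''(u)-G'(u)K'(u)+G''(u)K(u)+\int_u^LG'''K.\tag{11}$$
We drop the index $w$ when working on one side. Taking $G=g$ at the solution,
$$E(u):=\int_{[u,L]}g^2\,d\nu+\theta\int_u^L|K|=g(u)K''(u)-g'(u)K'(u)+g''(u)K(u).\tag{12}$$

*Size.* Local quadratic regression weights on $[0,1)$ are feasible in both branches, and have bounded norm by Lemma 8. Comparison with them bounds $\|g\|$, $t(g)$, $\theta$ and $E(0)$ by a constant $C_*$.

Inequality (16) with $u=0$ and $j=2$ gives
$$r^2\le C\Big(r^{-1}\int|K_w|+r^{5/2}\|g\|\Big).$$
A small fixed $r$ shows that $\int|K_w|\ge c$, and hence $\theta\ge c$. A large fixed $r$ shows that $\|g\|\ge c$. We take $\delta_0$ small enough and $T$ large enough to allow these choices.

*Localization.* Suppose $E=E(u)\ge(7\delta)^7$. Put $r=E^{1/7}$, suppose $u+r\le L$, and let $E_J=E(u)-E(u+r)\le E$. For $j\le2$, inequalities (15) and (16) give
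$$r^j|g^{(j)}(u)|\le Cr^3,\qquad r^j|K^{(j)}(u)|\le C\big(r^{-1}E_J+r^{5/2}E_J^{1/2}\big)\le Cr^{5/2}E_J^{1/2}.$$
Substituting in (12), we get $E\le Cr^{7/2}E_J^{1/2}=C(EE_J)^{1/2}$. Thus $E(u+r)\le(1-c)E(u)$.

Start at $u_0=0$, and set $u_{j+1}=u_j+E(u_j)^{1/7}$ as long as $E(u_j)\ge(7\delta)^7$. Choose $T\ge\sum_{j\ge0}(C_*(1-c)^j)^{1/7}$. Then every $u_j$ is at most $T$, and the iteration stops with $E(u_j)<(7\delta)^7$. Since $E$ is nonincreasing, (ii) follows. Inequality (15) with $r=1$ completes (i).

*Limits.* Take a sequence of problems with $\delta\to0$. Along a subsequence, $\lambda$ and $\theta$ converge, and on $[0,T+1]$:

- $\nu_w$ converges weakly to a measure with density $f_w\in[1/D,D]$;
- $g_w$ converges in $C^2$;
- $g_w'''$ converges weak-$*$ in $L^\infty$.

We use the same letters for the limits. By (ii), the limit $g_w$ vanishes on $[T,T+1]$, and we extend it by zero.

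By (ii) and (16), $K_w^{(j)}(T)\to0$ for $j\le2$. The points beyond $T$ enter $K_w$ on $[0,T]$ only through these three numbers. So $K_w$ converges, uniformly on $[0,T]$ and in $L^1(0,\infty)$, to $\frac12\int(x-u)_+^2g_wf_w\,dx$.

The following therefore hold in the limit: the constraints, the identity $\theta=\lambda t(g)$, the last two relations in (10), and, in branch R, $g_0''(0)+g_1''(0)=0$.

*Proof of (iii).* If no $\delta_0$ and $\kappa$ worked, some limit would have $K=K_w$ of one sign. On $\{K\ne0\}$, $g'''$ is then constant almost everywhere, by (10).

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applying this repeatedly, $K'''=-fg$ vanishes almost everywhere on $\{K=0\}$, and then so does $g'''$. Hence $g'''$ has one sign.

It follows that $g(x)=-\frac12\int_x^T(u-x)^2g'''(u)\,du$ has one sign. This contradicts the constraints $\int xgf=0$ and $\int gf=1$.

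*Proof of (iv).* It suffices to prove the strict inequalities for every limit. Now $f_0=f_1=f$ is constant.

The limit minimizes the continuum version of (4). To see this, let $g^*$ be bounded, compactly supported and feasible. Apply (11) at $u=0$ with $G=g_w$ and weights $g_w^*-g_w$. The boundary terms sum to zero, so
$$\langle g,g^*-g\rangle\ge-\theta\{t(g^*)-t(g)\}.$$
By convexity, the objective at $g^*$ is at least that at $g$.

Put $V=\frac12\sum_w\int(K_w''')^2$ and $S=\frac12\sum_w\int|K_w|$. The objective equals $2V/f+4\lambda S^2$. The rescaling $K\mapsto r^2K(\cdot/r)$ preserves the constraints and sends $(V,S)$ to $(V/r,r^3S)$. The minimum of the objective over $r$ is an increasing function of $V^3S$, so the limit also minimizes $V^3S$.

For an upper bound, take on both sides
$$K^*(u)=\frac{y^4(3y-2)(7y-8)}{62},\qquad y=(1-u)_+.$$
This is feasible, with $V^*=30144/62^2$ and $S^*=2354/(10935\cdot62)$. Hence $V^3S<1.68$.

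For lower bounds, let $G$ have compact support, $G(0)>0$ and $|G'''-\gamma_0|\le\gamma_1$. Suppose that
$$G''(0)K_1(0)\ge0\quad\text{and}\quad\gamma_0\sum_w\int K_w\ge0.$$
Apply (11) at $u=0$ to $G(\cdot/r)$, and average over $w$. Cauchy–Schwarz gives
$$G(0)\le r^{1/2}\|G\|_2V^{1/2}+r^{-3}\gamma_1S.$$
Minimizing over $r>0$,
$$V^3S\ge\frac{6^6\,G(0)^7}{7^7\,\|G\|_2^6\,\gamma_1}.$$

If $K_1(0)\ge0$, take $G=(1-x)_+^3$, $\gamma_0=0$ and $\gamma_1=6$. This gives $V^3S\ge6^5/7^4>3$, a contradiction.

If $\sum_w\int K_w\ge0$, take
$$G=-2(12-x)_+^3+3(11-x)_+^3-3(3-x)_+^3.$$
Then $G(0)=456$, $G''(0)=0$, $\|G\|_2^2=8501928/35$, and $G'''\in\{12,-6,0\}$. With $\gamma_0=3$ and $\gamma_1=9$, we get $V^3S>1.79$, again a contradiction. ∎

### A.6 Proof of Propositions 6 and 7

*Stability of the weights.* By Lemma 10(ii), $\hat\sigma_k^2=\bar\sigma_k^2+o_p(1)$ with nonrandom $\bar\sigma_k^2\in[1/A,C]$. Put $\bar\lambda_k=1/\bar\sigma_k^2$, and enlarge $D$ so that $\bar\lambda_k\in[2/D,D/2]$. Since $nh^7B^2=1$, we have $\hat\lambda_k-\bar\lambda_k\to_p0$.

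In (4), the objective at a feasible point exceeds the minimum by at least the squared distance to the minimizer. Adding this inequality for the two values of $\lambda$,
$$2\|\hat g-\bar g\|^2\le|\hat\lambda_k-\bar\lambda_k|\,\big|t(\hat g)^2-t(\bar g)^2\big|\to_p0.$$
The difference $\Gamma=\hat g_w-\bar g_w$ has bounded third derivative. Inequality (15), with an arbitrarily small fixed $r$, then gives $\sup_{[0,T]}(|\Gamma|+|\Gamma'|)\to_p0$.

*Tails.* We have $\sum e_i^2=O_p(n)$ and $\sum r_i^2=O_p(n)$. Use Proposition 5(ii) and Cauchy–Schwarz, for $g=\hat g_w$ or $g=\bar g_w$. The points with $x_i\ge T$ contribute:

- $O_p((\delta L)^{7/2})$ to $\int|g|(1+x^3)\,d\nu_w$;
- $O_p((n\delta^7)^{1/2})$ to $N^{-1/2}\sum|g(x_i)e_i|$;
- $O_p(n\delta^7)$ to $N^{-1}\sum g(x_i)^2r_i^2$.

All three are $o_p(1)$ by (6). This proves (i). It also gives $\hat b=\bar b+o_p(s)$, because
$$|t(\hat g)-t(\bar g)|\le\sum_w\int|\hat g_w-\bar g_w|\,x^3\,d\nu_w.$$

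*Standard errors.* Proposition 5 gives the bounds on $s$ and $\bar b$, as well as $\max_iN\bar\gamma_i^2\to0$ and $\sum|\bar\gamma_i|\le C$. Lemma 10(ii) gives $N^{-1}\sum_{x_i<T}r_i^2=O_p(1)$. By the bound on $\Gamma$, the tail bounds, and Lemma 10(ii) again,
$$N\hat s^2=N\sum\bar\gamma_i^2r_i^2+o_p(1)=N\sum\bar\gamma_i^2(\sigma_i^2+d_i^2)+o_p(1).$$
Since $|d_i|\le C\zeta$, this proves (ii).

*Dependence of the weights on the noise.* On one side of one fold, put $S(u)=\sum_{x_i<u}e_i$. Kolmogorov's inequality gives $\sup_{u\le T}|S(u)|=O_p(\sqrt N)$. Simultaneously for all continuously differentiable $\Gamma$,
$$\Big|\sum_{x_i<T}\Gamma(x_i)e_i\Big|=\Big|\Gamma(T)S(T)-\int_0^T\Gamma'S\Big|\le\sup_{[0,T]}(|\Gamma|+|\Gamma'|)\cdot O_p(\sqrt N).\tag{13}$$
Together with the tail bounds, this gives $Z_n=\bar Z_n+o_p(1)$, where $\bar Z_n=\sum\bar\gamma_ie_i/s$. No independence between $\hat\lambda_k$ and the noise was used.

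*The test.* Identify functions with their values on the retained sample. Let the two columns of $H$ be an orthonormal basis for the orthogonal complement of $\mathcal V_R$ in $\mathcal V_U$. By Lemma 10, the entries of $H$ are $O((n\ell)^{-1/2})$, and
$$2F=\frac{|H^\top m+H^\top e|^2}{\bar\sigma_U^2+o_p(1)}$$
with nonrandom $\bar\sigma_U^2\in[1/A,C]$. The covariance of $H^\top e$ lies between $I/A$ and $CI$. Moreover,
$$|\mathrm{Cov}(\bar Z_n,H^\top e)|\le C\sqrt N\,(n\ell)^{-1/2}\sum|\bar\gamma_i|\le C\sqrt{h/\ell}\to0.$$
Pass to a subsequence along which $\bar\sigma_U^2$ and the covariance of $H^\top e$ converge. By Lyapunov's theorem, $(\bar Z_n,H^\top e)$ converges to a standard normal variable and an independent nondegenerate Gaussian vector.

Along a further subsequence, either $|H^\top m|\to\infty$ or $H^\top m$ converges. In the first case, the test rejects with probability tending to one. In the second, the limiting acceptance region for $H^\top e$ is a ball, whose boundary has probability zero. Part (iii) follows in both cases.

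Finally, $|H^\top p|$ is the distance from $p$ to $\mathcal V_R$. Lemma 8 therefore gives
$$|H^\top m|\ge\sqrt{n\ell}\,\Big\{c\big(\Delta\ell^2+|a_{1,3}-a_{0,3}|\ell^3\big)-C\omega\ell^3\Big\}.$$
In the second case the left side is bounded, which is (7). ∎

## B Supporting Lemmas

**Lemma 8.** *Let $\nu$ be one side of a $(D,\delta)$-regular fold. Let $J\subseteq[0,L]$ be $[u,u+r)$ or its closure, with $r\ge7\delta$, and write $\|g\|_J^2=\int_Jg^2\,d\nu$. With constants depending only on $D$, every polynomial $Q$ of degree at most three satisfies*
$$\|Q\|_J\asymp r^{1/2}\max_jr^j|Q^{(j)}(u)|.\tag{14}$$
*For $j=0,1,2$, every $g$ with Lipschitz second derivative and its kernel $K$ satisfy*
$$r^j|g^{(j)}(u)|\le C\big(r^{-1/2}\|g\|_J+r^3\|g'''\|_\infty\big),\tag{15}$$
$$r^j|K^{(j)}(u)|\le C\Big(r^{-1}\int_J|K|+r^{5/2}\|g\|_J\Big).\tag{16}$$

*Proof.* The upper bound in (14) follows from $\nu(J)\le Dr$. For the lower bound, cut $J$ into seven equal parts. Each odd-numbered part contains a point where $Q^2\le7D\|Q\|_J^2/r$. These four points are at least $r/7$ apart, so Lagrange interpolation bounds the coefficients.

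For (15), apply (14) to the quadratic Taylor polynomial of $g$ at $u$.

For (16), let $x\in J$. Then $K(x)$ differs from its quadratic Taylor polynomial at $u$ by $-\frac12\int_{[u,x)}(x-y)^2g(y)\,d\nu(y)$, which is at most $Cr^{5/2}\|g\|_J$ in absolute value. Now use the equivalence of the $L^1(J)$ norm and the coefficient norm on quadratics. ∎

**Lemma 9.** *Along an admissible sequence, the design is regular with probability tending to one.*

*Proof.* Partition each half of the window into $O(n^{1/3})$ cells of length between $n^{-1/3}$ and $2n^{-1/3}$. Apply Chernoff's bound first to $n_\ell$ and then, given $n_\ell$, to each fold. With probability $1-O(n^{1/3}e^{-cn^{2/3}})$, the count of each fold in each cell is within constant factors of $n$ times the cell's length.

An interval of length at least $8n^{-1/3}$ contains cells making up at least half its length. It is also covered by cells of total length at most twice its own. ∎

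**Lemma 10.** *Along an admissible sequence, condition on regular designs. Consider least squares on a fold or on the retained sample, in $\mathcal V_R$, in $\mathcal V_U$, or in the piecewise linear functions.*

*(i) Unit vectors in the column space have entries $O((n\ell)^{-1/2})$. In the variable $x/\ell$, the coefficients of the fit to a vector $v$ are at most $C\max_i|v_i|$. Those of the fit to $e$ are $O_p((n\ell)^{-1/2})$.*

*(ii) There are nonrandom $d_i$ with $|d_i|\le C\zeta$ such that the residuals satisfy*
$$\sum\pi_ir_i^2=\sum\pi_i(\sigma_i^2+d_i^2)+o_p(1)$$
*for all nonrandom $\pi_i\ge0$ with bounded sum and $\max_i\pi_i\to0$.*

*Proof.* By (14) with $J=[0,L]$, the Euclidean norm of a fitted vector is comparable to $\sqrt{n\ell}$ times the norm of its coefficients. Projections are contractions, and the projection of $e$ has bounded expected squared norm. This proves (i).

For (ii), let $d$ be the residual of $m$. The space contains the piecewise linear functions, so (i) gives $|d_i|\le C\zeta$ and $\max_i|r_i-e_i-d_i|\to_p0$. The variables $(e_i+d_i)^2$ are independent, with means $\sigma_i^2+d_i^2$ and bounded moments of order $q/2>1$.

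Truncate these variables at a level $M$. This changes the weighted sum by $O(M^{1-q/2})$ in $L^1$, and the truncated sum has variance $O(M^2\max_i\pi_i)$. Let $n\to\infty$ and then $M\to\infty$. ∎
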